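# REPRESENTATION DRIFT AND PERMANENT STARVATION IN JOINTLY TRAINED MIXTURES OF EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A load-balancing loss need not keep experts alive when they read a shared, trainable representation. Under constant-step stochastic gradient descent (SGD), the representation drifts along symmetries of the network, and a rarely selected expert cannot follow it. We determine the number of experts that survive, almost surely and from every initialization. For deep encoders and experts trained by perturbed SGD, the classification is complete outside a window of the order of the step sizes. In particular, a layer of $E$ experts with balancing weight $\lambda$ collapses to one expert whenever $\lambda E$ is smaller than the loss increase caused by ablating the layer in the one-expert network. Minibatch noise alone can produce the same effect. With an orthogonal encoder, linear experts, input-independent routing and small steps, plain SGD leaves exactly $\min\{E,\lceil\lambda E/\Gamma_*\rceil\}$ experts, where $\Gamma_*$ is the ablation cost and the ratio is not an integer. This holds however small the positive encoder step size is, whereas all $E$ experts survive if the encoder is frozen. We also prove a recovery dichotomy. Experts within the surviving count return from a logit gap $M$ in order $e^M$ steps. Experts beyond it never return, with probability $1-O(e^{-cM})$.

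## 1 INTRODUCTION

Sparse mixture-of-experts (MoE) models carry an auxiliary balancing loss whose purpose is to keep every expert in use (Shazeer et al., 2017; Fedus et al., 2022). Whether it succeeds is a question about joint dynamics, because an expert learns only from the examples that the router sends to it.

Anonymous (2027) gives a positive answer for two scalar linear experts with fixed features. Any positive balancing weight excludes starvation in the population flow. At unit temperature, an expert returns from a logit gap $M$ in time of order $e^M$, also under sampled updates. That paper closes by asking which mechanisms govern routing and recovery when the representation is shared and learned.

We show that the answer changes. A learned representation is determined only up to a rotation, and stochastic training moves it along this symmetry. Frequently selected experts move with it. A starved expert receives each new example in a different coordinate system, so it can do no better than output zero. Its loss then exceeds that of the active experts by the *ablation cost* $\Gamma$ of the layer. When $k$ experts share the load equally, balancing compensates the starved expert by $\lambda E/k$. This suggests that about $\lambda E/\Gamma$ experts survive.

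**Contributions.** We make this prediction precise in two ways.

- **The number of surviving experts.** Theorem 1 determines this number for general MoE layers under a drift condition. We prove the condition for deep networks under perturbed SGD (Theorem 2). We also prove it for an orthogonal encoder under plain SGD, where the count is explicit (Theorem 3).
- **Slow recovery or none.** Theorem 4 extends the $e^M$ recovery scale to learned representations and identifies a regime in which the recovery time is infinite.

### 1.1 Relation to prior work

The closest work is Anonymous (2027). We adopt its categorical algorithm and its idea of a barrier that subtracts a squared expert norm from a router logit. We interpret that barrier through the regret inequality of Zinkevich (2003). Xu et al. (2026) prove interior convergence for freely trainable expert outputs and derive recovery rates for deterministic flows. Neither analysis has a trained encoder. Kiselev (2026) and Li et al. (2026) obtain imbalance from postulated reinforcement rules. Hard top-one routing has a different failure, in which the balancing loss itself rewards dead experts (arXiv:2612.49105).

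Pashakhanloo & Koulakov (2023) analyze rotational drift caused by SGD. The idea that encoder drift strands rarely selected units comes from vector quantization (Huh et al., 2023; Lu et al., 2026), where it is used to explain dead codes and to motivate remedies.

Testing a rare expert against invariant measures on the boundary follows persistence theory in ecology (Hofbauer, 1981; Benaïm, 2018; Hening & Nguyen, 2018). Its criteria require nonzero per-step invasion rates. Here the logit drift of a rare expert vanishes with its load, so those rates are zero. Our correctors are weighted versions of Poisson-equation correctors (Benveniste et al., 1990).

## 2 JOINT TRAINING AND THE NUMBER OF SURVIVING EXPERTS

### 2.1 Problem setup and categorical updates

Examples $\xi$ are independent with law $\mathcal D$ on a compact metric space. Shared parameters $u$ produce a normalized representation $h=h(u,\xi)\in\mathbb S^{d-1}$, with $d\ge2$. Each of $E\ge 2$ experts has parameters $\omega_j=(\theta_j,V_j,W_j)$ and a router bias $b_j\in\mathbb R$. Its score, routing probability and output are

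$$s_j=s(\theta_j,h),\qquad p_j=\frac{e^{b_j+s_j}}{\sum_k e^{b_k+s_k}},\qquad f_j=W_j\phi(V_j,h).\tag{1}$$

The parameters $u$ and $\omega_j$ lie in compact sets, with $W_j$ in the Frobenius ball of radius $\rho$. An output $z$ incurs a loss $\ell(z)=\ell(z;u,\xi)\ge0$ that is convex and differentiable in $z$. The functions $h,s,\phi,\ell,\nabla_z\ell$ are continuous. Write $\ell_j=\ell(f_j)$, and let $L_j=\mathbb E_\xi p_j$ be the load. Expert $j$ *starves* if $L_j(n)\to0$, and otherwise *survives*.

Each iteration draws $B$ examples and independent assignments $J_i\sim p(\xi_i)$. Let $\widehat L_j$ be the fraction assigned to $j$. For $\lambda>0$ and step sizes $\beta,\eta\in(0,1]$, the updates are

$$b_j'=b_j-\frac\beta B\sum_i\Big[\ell_{J_i}\big(\mathbf 1\{J_i=j\}-p_j\big)+\lambda E\,p_j\Big(\widehat L_j-\sum_kp_k\widehat L_k\Big)\Big](\xi_i)+\beta\zeta_j,\tag{2}$$

$$W_j'=\operatorname{Proj}\Big(W_j-\frac\eta B\sum_{i:J_i=j}\nabla_{W_j}\ell_j(\xi_i)+\eta\,\Xi_j\Big).\tag{3}$$

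Update (2) combines the no-baseline score estimator with the gradient of the Switch balancing loss.

The perturbations $\Xi_j$ and $\zeta_j$ are optional and vanish for unselected experts. For selected experts, the $\Xi_j$ are independent $\mathcal N(0,\sigma^2I)$ variables. The $\zeta_j$ are independent uniform variables on $[-\zeta_0,\zeta_0]$, minus their mean over the selected experts. *Plain SGD* has $\sigma=\zeta_0=0$.

Put $\pi=\operatorname{softmax}(b)$ and $X=(u,\omega_1,\dots,\omega_E,\pi)$, and allow $\pi$ to range over the closed simplex. The remaining parameters may follow any Markov rule that treats the experts alike and satisfies two conditions:

- Given the batch and assignments, the joint law of the update is continuous in $X$ and the batch.
- An expert with $\pi_j=0$ neither moves nor affects the others.

In particular, no weight decay acts on idle experts. The chain restricted to a support of size $k$ is the *$k$-expert model*. Its balancing weight is still $\lambda E$.

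### 2.2 Reduced formulation and arrival laws

Define the routing cost of expert $j$ and the average cost by

$$c_j=\ell_j+\lambda E\big[(1-B^{-1})L_j+B^{-1}p_j\big],\qquad \bar c=\sum_jp_jc_j.$$

The mean increment of $b_j$ is $-\beta\,\mathbb E_\xi[p_j(c_j-\bar c)]$. Set

$$\kappa=\Big(\sum_je^{b_j}\Big)^{-1},\qquad Z=\sum_j\pi_je^{s_j},\qquad \mathcal Tg(X)=\mathbb E\Big[\frac{\kappa'}{\kappa}\,g(X')\,\Big|\,X\Big].\tag{4}$$

An *arrival law* of the $k$-expert model is a probability measure $\mu$ on its states, with all $k$ weights $\pi_j$ positive, such that $\mu\mathcal T=\mu$. Let $\mathcal M_k$ be the set of these laws. For $k=1$ they are ordinary stationary laws.

Write $\widehat{\mathbb E}_\mu$ for expectation under the probability measure proportional to $Z^{-1}\mu(dX)\mathcal D(d\xi)$. An additional expert with a very negative bias is offered examples at a rate proportional to $\kappa/Z$, so this measure describes what it sees. Its *deficit* is

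$$\Lambda(\mu)=\widehat{\mathbb E}_\mu[\ell(0)-\bar c]=\Gamma(\mu)-\lambda E\,\bar L(\mu),\tag{5}$$

where

$$\Gamma(\mu)=\widehat{\mathbb E}_\mu\Big[\ell(0)-\sum_jp_j\ell_j\Big],\qquad \bar L(\mu)=\widehat{\mathbb E}_\mu\sum_jp_j\big[(1-B^{-1})L_j+B^{-1}p_j\big].$$

Thus $\Gamma$ is the ablation cost. For balanced loads, $\bar L=1/k+O(1/B)$.

The following condition expresses drift. Section 3 derives it from symmetry.

**Condition $(\mathrm D_k)$.** For every $\mu\in\mathcal M_k$, the representation $h$ is independent of $(\ell(\cdot),\bar c)$ under $\widehat{\mathbb E}_\mu$, and $z\mapsto\widehat{\mathbb E}_\mu\ell(z)$ is minimized at $0$.

### 2.3 Global classification

Let $\varepsilon=C_0(\eta+\beta)$, where the constant $C_0$ from Appendix A.1 does not depend on any step size. Conditions on an empty $\mathcal M_k$ hold vacuously.

**Theorem 1 (Number of surviving experts).** *Let $1\le K\le E$. Suppose that*

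$$(\mathrm D_k)\text{ holds and }\ \sup_{\mathcal M_k}\Lambda<-\varepsilon\qquad\text{for every }k<K.\tag{6}$$

*Then, from every initialization with finite biases, at least $K$ experts survive almost surely. If in addition $K<E$ and*

$$(\mathrm D_K)\text{ holds and }\ \inf_{\mathcal M_K}\Lambda>0,\tag{7}$$

*then almost surely exactly $K$ experts survive.*

No hypothesis concerns models with more than $K$ experts. The conclusion applies even if training starts from a balanced, specialized solution that uses all $E$.

### 2.4 Why the count does not depend on initialization

The proof uses the barrier

$$\Psi_j=\exp\Big(-b_j+\frac{\beta}{2\eta}|W_j|^2\Big).\tag{8}$$

By convexity, the norm term lets us replace the actual loss of expert $j$ by $\ell(0)$ when bounding the drift of $\Psi_j$ from above. Drift supplies the opposite comparison: a starved expert cannot do better than $\ell(0)$. Its fate therefore depends on the deficit (5), whatever its own parameters are.

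When fewer than $K$ experts carry the load, a corrected version of $\sum_j\Psi_j$ is a supermartingale. Since $\sum_jb_j$ is conserved, this forces $K$ experts to become active. From any such state, a bounded run of unlucky assignments can open a large gap between these experts and the rest. Two further potentials show that the gap then persists with high probability. The opportunity recurs infinitely often, so it is eventually taken. Appendix A gives the proof.

## 3 NETWORKS THAT DRIFT

### 3.1 Deep networks under perturbed SGD

For $\xi=(x,Y)$, consider

$$h=\frac{A\operatorname{enc}(x)}{|A\operatorname{enc}(x)|},\quad s_j=\theta_j^\top h,\quad f_j=W_j\phi(V_jh),\quad \ell(z)=\operatorname{loss}\big(\operatorname{skip}(x)+W_{\rm out}z,\,Y\big).\tag{9}$$

Here $\operatorname{enc}$ and $\operatorname{skip}$ are arbitrary $C^1$ networks with trainable weights, and $\operatorname{enc}$ never vanishes. The $C^1$ network $\phi$ may contain further weights for each expert. The loss is nonnegative, convex and $C^1$, as cross-entropy is. The singular values of the square matrix $A$ are clipped to $[1/\rho,\rho]$, with $\rho>1$. All other parameter blocks except $b$ are projected onto Euclidean balls centered at zero.

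*Perturbed SGD* updates every block with the sampled prediction, score and balancing gradients. Before projection, it adds independent isotropic Gaussian noise, of any positive variance, to the shared parameters and to the $\omega_j$ of selected experts. We take $B\ge E$ and let $\zeta_0$ exceed the largest absolute value of the bracket in (2). The bias perturbation thus has the size of one step.

**Theorem 2 (Classification for deep networks).** *For (9) under perturbed SGD, each $\mathcal M_k$ has at most one element $\mu_k$, and $(\mathrm D_k)$ holds. Let $K$ be the least $k<E$ for which $\mu_k$ exists and $\Lambda(\mu_k)\ge-\varepsilon$. Set $K=E$ if there is none. Unless $K<E$ and $\Lambda(\mu_K)\in[-\varepsilon,0]$, exactly $K$ experts survive almost surely from every initialization.*

*In particular, let $\Gamma_1$ be the stationary mean of $\ell(0)-\ell_1$ in the one-expert network, which does not depend on $\lambda$. Then*

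$$\mathbb P(\text{one expert takes all the load})=\begin{cases}1,&\lambda E<\Gamma_1,\\0,&\lambda E>\Gamma_1+\varepsilon.\end{cases}\tag{10}$$

*Statement (10) holds for all $B\ge1$ and $\zeta_0\ge0$.*

The more useful the layer is, the more balancing it needs to avoid collapse. Appendix B gives the proof.

### 3.2 Plain SGD and an explicit count

The next model has no injected noise. Let $(x,Y)$ take values in $\mathbb S^{d-1}\times[-Y_0,Y_0]$, with a density bounded below and $\mathbb EY=0$. Take

$$h=Ax,\quad A\in SO(d),\qquad f_j=w_j^\top h,\qquad s_j=\theta_j^\top h,\qquad \ell(z)=\tfrac12(z-Y)^2.\tag{11}$$

The router vectors follow projected SGD in the ball of radius $\rho_s$. The case $\rho_s=0$ is input-independent routing. The encoder follows Riemannian SGD with step size $\gamma$:

$$A'=\exp\Big(-\gamma\sum_i\nabla_i\wedge h_i\Big)A,\qquad v\wedge h=vh^\top-hv^\top,\tag{12}$$

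where $\nabla_i$ is the sampled gradient of the batch objective with respect to $h_i$.

Let $v_*$ minimize $R(v)=\frac12\mathbb E(v^\top x-Y)^2$, and assume $0<|v_*|<\rho<Y_0$. Put $\Gamma_*=R(0)-R(v_*)>0$.

**Theorem 3 (Frozen and trained encoders).** *Suppose $B\ge3$ and $\lambda E/\Gamma_*\notin\mathbb Z$. There is $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, $0<\beta\le\eta^2$, $0\le\gamma\le\eta^2$ and every initialization, the number of experts that survive plain SGD is almost surely as follows.*

| Routing | Frozen encoder, $\gamma=0$ | Trained encoder, $\gamma>0$ |
|---|---|---|
| $\rho_s=0$ | $E$ | $\min\{E,\lceil\lambda E/\Gamma_*\rceil\}$ |
| $\rho_s>0$ | at least $2$ | $1$ if $\lambda E<\Gamma_*$, and at least $2$ otherwise |

Training this encoder adds no expressive power, and its step size may be arbitrarily small. It nevertheless moves the collapse threshold from $0$ to $\Gamma_*/E$, a value that does not vanish with the step sizes.

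The drift has a geometric source. When sampling noise moves an expert around a closed loop, (12) rotates the encoder by an amount governed by the enclosed area. These rotations generate $SO(d)$. Appendix C gives the proof.

## 4 LOAD RECOVERY UNDER A SHARED REPRESENTATION

Let $\pi_{(K)}$ denote the $K$th largest coordinate of $\pi$. Since scores are bounded, $\pi_j$ and $L_j$ agree up to constant factors.

**Theorem 4 (Recovery dichotomy).** *The following statements hold for large $M$, with constants independent of $M$ and of the initial $u,\omega_1,\dots,\omega_E$.*

*(i) Assume (6) with $K\ge2$, and start from $b=(0,-M,\dots,-M)$. There is $\delta>0$ such that $\tau=\inf\{n:\pi_{(K)}(n)\ge\delta\}$ satisfies*

$$\mathbb P\big(N^{-1}e^M\le\tau\le EN^Ee^M\big)\ge1-C/N\qquad\text{for all }N\ge1.$$

*(ii) Assume (6) and (7). Let $|I|=K$, and suppose initially that $b_j\le\min_{k\in I}b_k-M$ for all $j\notin I$. With probability at least $1-Ce^{-cM}$, every $j\notin I$ satisfies*

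$$\sup_nL_j(n)\le Ce^{-M/2},\qquad L_j(n)\to0.$$

For two experts in Theorem 3 with $\gamma>0$, the scale found by Anonymous (2027) persists when $2\lambda>\Gamma_*$. When $2\lambda<\Gamma_*$, the recovery time is infinite with probability tending to one.

## 5 CONCLUSION

Under representation drift, balancing must compensate a starved expert for the whole predictive value of its layer. This comparison fixes the number of surviving experts independently of initialization.

The results concern categorical dispatch, bounded scores and constant step sizes. They leave a window of width $\varepsilon$ undecided. For deep networks, we verify drift only under perturbed SGD. We also do not bound the time until a well-balanced model first loses an expert, which may be very long. Estimating that time, and the load below which an expert stops tracking the encoder, remains open.

## A GLOBAL CLASSIFICATION AND RECOVERY

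This appendix proves Theorems 1 and 4. Write $\Delta$ for a one-step increment, $\mathbb E_n$ for conditional expectation given the past, and $P$ for the transition kernel. Unless stated otherwise, constants $c,C>0$ may depend on the step sizes.

The state space $\mathcal X$ is compact, and $\mathcal T$ maps continuous functions to continuous functions. Each face $\mathcal X_S=\{\operatorname{supp}\pi=S\}$ is invariant.

### A.1 One-step estimates

Update (2) conserves $\sum_jb_j$ and gives $|\Delta b_j|\le C\beta(\widehat L_j+\pi_j)$. Also $\mathbb E_n\widehat L_j=L_j\asymp\pi_j$. Given $\xi_i$, the mean of $\widehat L_k$ is $(1-B^{-1})L_k+B^{-1}p_k(\xi_i)$. Hence

$$\mathbb E_n\Delta b_j=-\beta\pi_jF_j,\qquad F_j=\mathbb E_\xi\big[e^{s_j}Z^{-1}(c_j-\bar c)\big],\tag{A.1}$$

and $F_j$ is continuous on $\mathcal X$.

Put $m_j=\exp(\beta|W_j|^2/2\eta)\in[1,C]$, so that $\Psi_j=m_j\kappa/\pi_j$. Since $W_j$ moves only when $\widehat L_j\ge1/B$, we have $|\Delta\log\Psi_j|\le C(\widehat L_j+\pi_j)$. Each of $e^{b_j},\kappa,\pi_j,\Psi_j$ therefore changes by a bounded factor in one step, and

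$$\mathbb E_n|\Delta b_j|\le C\pi_j,\qquad \mathbb E_n|\Delta\Psi_j|\le C\kappa.\tag{A.2}$$

Define $D_j$ by $\mathbb E_n\Delta\Psi_j=\kappa D_j$. Equivalently, $D_j=m_j\pi_j^{-1}\mathbb E_n[\Psi_j'/\Psi_j-1]$. This function extends continuously to $\mathcal X$. To see this, expand the expectation over assignments. If $j$ is selected, the probability of the assignment contains a factor $\pi_j$. Otherwise $\Delta\log\Psi_j$ is $\pi_j$ times a continuous function.

In the rest of this subsection, constants do not depend on the step sizes. Projection does not increase $|W_j|$, so (3) gives

$$\mathbb E_n\Delta|W_j|^2\le-2\eta\,\mathbb E_\xi\big[p_j\langle\nabla\ell(f_j),f_j\rangle\big]+C\eta^2\pi_j.$$

The increment $t=\Delta\log\Psi_j$ satisfies $|t|\le C\beta(\widehat L_j+\pi_j+|\Xi_j|)$. Hence $\mathbb E_n[t^2e^{|t|}]\le C\beta^2\pi_j$. Using $e^t-1\le t+t^2e^{|t|}$, we obtain

$$D_j\le\beta m_j\,\mathbb E_\xi\Big[e^{s_j}Z^{-1}\big(c_j-\langle\nabla\ell(f_j),f_j\rangle-\bar c+\varepsilon\big)\Big],\tag{A.3}$$

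with $\varepsilon=C_0(\eta+\beta)$ for a suitable $C_0$. By continuity, (A.3) holds on all of $\mathcal X$.

Write $\Psi_S=\sum_{j\in S}\Psi_j$ and $D_S=\sum_{j\in S}D_j$.

### A.2 Integrals on a face

**Lemma 1.** *Let $\nu$ be a $\mathcal T$-invariant probability measure on $\mathcal X_S$. Then:*

*(a) $\int D_S\,d\nu=0$.*

*(b) If (6) holds, $|S|<K$ and $j\notin S$, then $\int D_j\,d\nu\le-c$.*

*(c) If (7) holds, $|S|=K$ and $j\notin S$, then $\int F_j\,d\nu\ge c$.*

*Proof.* (a) On $\mathcal X_S$, normalize $\sum_{j\in S}b_j=0$. Then $\kappa=(\prod_{j\in S}\pi_j)^{1/|S|}\le1$ is a function of the state. Since $\mathcal T(g/\kappa)=(Pg)/\kappa$, the possibly infinite measure $\bar\nu=\nu/\kappa$ is $P$-invariant.

On $\{\Psi_S\le N\}$ the biases are bounded below and sum to zero, so $\kappa$ is bounded below. Thus $g_N=(N-\Psi_S)_+$ is $\bar\nu$-integrable, and $\int\mathbb E_n\Delta g_N\,d\bar\nu=0$. As $N\to\infty$, we have $\Delta g_N\to-\Delta\Psi_S$ and $|\Delta g_N|\le|\Delta\Psi_S|$. The dominating variable is integrable by (A.2). Dominated convergence gives $\int\kappa D_S\,d\bar\nu=0$.

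(b), (c) The parameters of experts outside $S$ are frozen. Conditioning on them writes $\nu$ as a mixture of laws $\mu\in\mathcal M_{|S|}$. For $j\notin S$, we have $c_j=\ell(f_j)$, and both $s_j$ and $f_j$ are now fixed functions of $h$. Put $a_\mu=\int\mathbb E_\xi[e^{s_j}/Z]\,d\mu\ge c$.

Convexity gives $\ell(f_j)-\langle\nabla\ell(f_j),f_j\rangle\le\ell(0)$. By (A.3) and the independence in $(\mathrm D_{|S|})$,

$$\int D_j\,d\mu\le\beta m_ja_\mu\big(\Lambda(\mu)+\varepsilon\big).$$

Both parts of $(\mathrm D_{|S|})$ together give $\widehat{\mathbb E}_\mu[\ell(f_j)-\bar c\mid h]\ge\Lambda(\mu)$. Hence $\int F_j\,d\mu\ge a_\mu\Lambda(\mu)$. Now apply (6) or (7). □

### A.3 Correctors

**Lemma 2.** *Let $\mathcal C$ be a closed union of faces, and let $g\in C(\mathcal X)$. Suppose $\int g\,d\nu<0$ for every $\mathcal T$-invariant probability measure $\nu$ on any face in $\mathcal C$. Then some $\varphi\in C(\mathcal X)$ satisfies $g+\mathcal T\varphi-\varphi\le-c$ on a neighborhood of $\mathcal C$.*

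*Proof.* Suppose the affine space $\{g+\mathcal T\varphi-\varphi:\varphi\in C(\mathcal C)\}$ misses the open convex cone of strictly negative functions on $\mathcal C$. Hahn–Banach separation gives a nonzero functional that is nonpositive on the cone and nonnegative on the affine space. After normalization, it is a probability measure $\nu$ with $\nu\mathcal T=\nu$ and $\int g\,d\nu\ge0$.

The faces are disjoint and invariant, so the restriction of $\nu$ to each is $\mathcal T$-invariant. This contradicts the hypothesis. Thus some $\varphi$ makes the expression strictly negative on $\mathcal C$. Extend $\varphi$ continuously to $\mathcal X$ and use compactness. □

Correctors enter through the identity $\mathbb E_n\Delta(\kappa\varphi)=\kappa(\mathcal T\varphi-\varphi)$.

### A.4 Survival and finite recovery

Assume (6). For $K=1$ we always have $\pi_{(1)}\ge\delta:=1/E$, so let $K\ge2$.

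Write $[E]=\{1,\dots,E\}$. By Lemma 1(a,b), Lemma 2 applies to $g=D_{[E]}$ and $\mathcal C=\{\pi_{(K)}=0\}$. For small $\delta$, the potential $\mathcal V=\Psi_{[E]}+\kappa\varphi$ then satisfies

$$\mathbb E_n\Delta\mathcal V\le-c\kappa\qquad\text{whenever }\pi_{(K)}<\delta.\tag{A.4}$$

Start with $\pi_{(K)}<\delta$, and let $\tau$ be the exit time from this region. Up to and including $\tau$, we have $\kappa/\Psi_{[E]}\le\min_j\pi_j\le C\delta$. Decreasing $\delta$ therefore ensures $\frac12\Psi_{[E]}\le\mathcal V\le2\Psi_{[E]}$.

The stopped potential is a nonnegative supermartingale. Almost surely on $\{\tau=\infty\}$, $\Psi_{[E]}$ is bounded and $\sum_n\kappa_n<\infty$. But bounded $\Psi_{[E]}$ and conservation of $\sum_jb_j$ keep $\kappa$ bounded below. Hence $\tau<\infty$ almost surely. By the Markov property,

$$\pi_{(K)}(n)\ge\delta\quad\text{infinitely often, almost surely.}\tag{A.5}$$

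This proves the first assertion of Theorem 1.

For Theorem 4(i), we have $\mathcal V_0\le Ce^M$. The maximal inequality and Markov's inequality give, with probability at least $1-C/N$,

$$\sup_{n\le\tau}\Psi_{[E]}\le Ne^M,\qquad \sum_{n<\tau}\kappa_n\le Ne^M.$$

On this event every bias is at least $-M-\log N$. Their sum is $-(E-1)M$, so each is at most $(E-1)\log N$. Thus $\kappa\ge N^{1-E}/E$, and $\tau\le EN^Ee^M$.

For the lower bound, stop when some $b_j$ with $j\ge2$ has moved by more than one. Up to and including that time, $\pi_j\le Ce^{-M}<\delta$ for all $j\ge2$. By (A.2), the expected total movement in $n$ steps is at most $Cne^{-M}$. Hence $\mathbb P(\tau\le n)\le Cne^{-M}$, which proves Theorem 4(i).

### A.5 Permanent starvation

Assume (6) and (7), and fix $I$ with $|I|=K$. Throughout this subsection $j\notin I$. Put

$$y_j=e^{b_j},\qquad r_j=y_j\Psi_I.$$

Since $\kappa\le\Psi_I$, we have $\pi_j=\kappa y_j\le r_j$.

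**Two correctors.** Consider $\mathcal T$-invariant probability measures on $\mathcal X_S$ with $S\subseteq I$. If $S\ne I$, Lemma 1 gives $\int D_I\le-c$. If $S=I$, it gives $\int D_I=0$ and $\int F_j\ge c$. For large $C_1$, the function $C_1D_I-\beta F_j$ therefore has negative integral in both cases.

Lemma 2 provides $\varphi_j$, $\psi$ and $\epsilon_0\in(0,1/E)$ such that, when $\max_{i\notin I}\pi_i\le\epsilon_0$,

$$C_1D_I-\beta F_j+\mathcal T\varphi_j-\varphi_j\le-c,\tag{A.6}$$

$$D_I+\mathcal T\psi-\psi\le-c\quad\text{if also }\min_{k\in I}\pi_k\le\epsilon_0.\tag{A.7}$$

For $K=1$, (A.7) is vacuous and we take $\psi=0$. We work in the region $\max_{j\notin I}r_j\le\epsilon$, where $\epsilon\le\epsilon_0$ will be chosen small.

**A potential that keeps the starved biases down.** Let

$$G_j=C_1\Psi_I+\kappa\varphi_j,\qquad H_j=b_j+y_jG_j.$$

Then $\Delta H_j=\Delta b_j+y_j\Delta G_j+G_j'\Delta y_j$. By (A.1) and (A.6), the first two terms have total mean at most $-c\pi_j$. Since $|G_j'|\le C\Psi_I$, (A.2) bounds the mean absolute value of the last term by $Cr_j\pi_j$. For small $\epsilon$ we obtain

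$$\mathbb E_n\Delta H_j\le-c\pi_j,\qquad |\Delta H_j|\le C,\qquad \mathbb E_n|\Delta H_j|\le C\pi_j.$$

Moreover, $|H_j-b_j|\le C$ before and after the step. A second-order expansion gives, for any sufficiently small fixed $a\in(0,1)$,

$$\mathbb E_n\Delta e^{aH_j}\le-c\,\pi_jy_j^a.\tag{A.8}$$

**A potential that keeps the surviving biases up.** Let $\widetilde\Psi=\Psi_I+\kappa\psi$ and $U=(\widetilde\Psi_+)^{1+a}$. We have $|\Delta\widetilde\Psi|\le C\Psi_I$ and $\mathbb E_n|\Delta\widetilde\Psi|\le C\kappa$.

Suppose $\Psi_I\ge N_0\kappa$ for a large constant $N_0$. Since $\Psi_I/\kappa=\sum_{k\in I}m_k/\pi_k$, (A.7) applies. Also, $\widetilde\Psi$ and $\widetilde\Psi'$ are both comparable to $\Psi_I$. Taylor's formula gives

$$\mathbb E_n\Delta U\le(-c+Ca)\,\kappa\Psi_I^a,$$

with constants independent of $a$. If instead $\Psi_I<N_0\kappa$, then $\mathbb E_n|\Delta U|\le C\kappa\Psi_I^a\le C\kappa^{1+a}$. For small $a$, both cases imply

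$$\mathbb E_n\Delta U\le-c\kappa\Psi_I^a+C\kappa^{1+a}.$$

Now set $U_j=y_j^{1+a}U=\big((r_j+\pi_j\psi)_+\big)^{1+a}$. Using $U'\le C\Psi_I^{1+a}$ and (A.2), and decreasing $\epsilon$ if needed,

$$\mathbb E_n\Delta U_j\le-c\pi_jr_j^a+C\pi_j^{1+a}+C\pi_jr_j^{1+a}\le C\pi_j^{1+a}.\tag{A.9}$$

**Stopping.** Translate the biases so that $\min_{k\in I}b_k(0)=0$. Under the hypothesis of Theorem 4(ii), $y_j(0)\le e^{-M}$ and $r_j(0)\le Ce^{-M}$.

Put $t=M/(2E)$. Let $T$ be the first time at which some $j\notin I$ has $r_j>\epsilon$ or $b_j>b_j(0)+t$. Before $T$, conservation gives $\sum_{k\in I}b_k\ge-(E-1)t$. Therefore

$$\kappa\le e^{(E-1)t}\le e^{M/2},\qquad \pi_j\le e^{-M/2}\qquad(n<T).\tag{A.10}$$

Optional stopping in (A.8) gives

$$\mathbb P\big(T<\infty,\ b_j(T)>b_j(0)+t\big)\le Ce^{-at},\qquad \mathbb E\sum_{n<T}\pi_jy_j^a\le Ce^{-aM}.$$

Since $\pi_j^{1+a}=\kappa^a\pi_jy_j^a$, (A.10) yields

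$$\mathbb E\sum_{n<T}\pi_j^{1+a}\le Ce^{-aM/2}.\tag{A.11}$$

By (A.9), $\mathbb EU_j(T\wedge n)\le Ce^{-aM/2}$ for every $n$. If $r_j(T)>\epsilon$ and $M$ is large, then $U_j(T)\ge(\epsilon/2)^{1+a}$, because $\pi_j(T)\le Ce^{-M/2}$. This type of exit thus has probability at most $Ce^{-aM/2}$.

We conclude that $\mathbb P(T<\infty)\le Ce^{-cM}$. On $\{T=\infty\}$, (A.10) holds forever, and (A.11) gives $\pi_j\to0$ almost surely. This proves Theorem 4(ii).

### A.6 From positive probability to probability one

Fix $M$ so that the event in Theorem 4(ii) has probability at least $1/2$. Consider any state with $\pi_{(K)}\ge\delta$. Let $I$ index the $K$ largest biases, and translate so that $\min_{k\in I}b_k=0$. Then $\max_kb_k\le\log(1/\delta)$, and $b_j\le0$ outside $I$.

Suppose a whole batch is assigned to one expert $j$. Then $\zeta=0$, and (2) gives $\Delta b_j\le0$ and

$$\Delta b_k=\frac\beta B\sum_i\big[p_k(\ell_j+\lambda Ep_j)\big](\xi_i)\ge c\,\pi_k\pi_j\qquad(k\ne j).$$

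Consider the run in which every batch goes entirely to some $j\notin I$ with $b_j>-M$, for as long as such a $j$ exists. Along this run no bias falls more than $M+C$ below its starting value. By conservation, none rises by more than $E(M+C)$.

The selected $\pi_j$ and all $\pi_k$ with $k\in I$ are therefore bounded below. Each step of the run has probability bounded below and raises every $b_k$, $k\in I$, by at least a fixed amount. The run thus ends after a bounded number of steps, in a state covered by Theorem 4(ii).

Let $\mathcal E$ be the event that at least $E-K$ experts starve. We have shown that its conditional probability given the past is at least a fixed $c>0$ whenever $\pi_{(K)}\ge\delta$. By (A.5), this occurs infinitely often. Lévy's zero–one law says that these conditional probabilities converge to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$, and Theorem 1 follows. □

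## B DRIFT IN DEEP NETWORKS

### B.1 Arrival laws as stationary laws

In the $k$-expert model, normalize $\sum_jb_j=0$, so that $\kappa\le1$ is a function of $\pi$. Following Neveu (1972), mark each time $n\ge1$ with probability $\kappa_n$, independently given the path. Let $\widehat P$ be the kernel to the next marked state.

**Lemma 3.** *The kernel $\widehat P$ is Markov, and every arrival law is $\widehat P$-stationary. Every $\widehat P$-stationary law $\mu$ satisfies $N\mu\ge\kappa\cdot(\mu P^N)$ for all $N\ge 1$.*

*Proof.* On $\{\sum_n\kappa_n<\infty\}$, (A.2) implies $\sum_n|\Delta\Psi_j|<\infty$ almost surely for every $j$. The biases are then bounded, so $\kappa$ is bounded below, a contradiction. Hence a mark occurs almost surely.

Let $\mu$ be an arrival law. As in Lemma 1, $\bar\mu=\mu/\kappa$ is $P$-invariant, so $\bar\mu=\mu P+((1-\kappa)\bar\mu)P$. Iterating this identity and multiplying by $\kappa$ gives $\mu\ge\mu\widehat P$. Both sides have mass one, so they are equal.

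Finally, a mark at time $N$ is one of the first $N$ marks. Thus $\kappa\cdot(\mu P^N)\le\sum_{m=1}^N\mu\widehat P^m$. □

We use two standard facts about Markov kernels on Polish spaces (Hairer, 2006). Every stationary law is a mixture of ergodic ones, and distinct ergodic laws are mutually singular.

### B.2 Proof of Theorem 2

**Regularity.** The sampled gradients are continuous on $\mathcal X$. Singular-value clipping is continuous at invertible matrices, and the perturbed matrix is almost surely invertible. The conditions of Section 2.1 therefore hold.

**Uniqueness.** Since $B\ge k$, all $k$ experts are selected in one batch with positive probability. Condition on such a batch and its assignments. The new $(u,\omega_1,\dots,\omega_k)$ has a positive density on the interior of its range.

Independently, $\Delta b/\beta$ is the centered version of a uniform vector on a cube. By the choice of $\zeta_0$, this cube contains a fixed neighborhood of zero. Thus $\Delta b$ has a positive density on a fixed ball about zero in the hyperplane $\sum_jb_j=0$.

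It follows that $\sum_NP^N(X,\cdot)$ charges every set of positive Lebesgue measure in the interior of the state space. By Lemma 3, so does every $\widehat P$-stationary law. No two such laws are mutually singular. There is therefore at most one, and $|\mathcal M_k|\le1$. For $k=1$, this argument needs no condition on $B$ or $\zeta_0$.

**Symmetry.** For $O\in SO(d)$, consider the maps

$$(A,\theta_j,V_j)\mapsto(OA,O\theta_j,V_jO^\top),\qquad (W_{\rm out},W_j)\mapsto(-W_{\rm out},-W_j),$$

applied to all $k$ experts. They are isometries that preserve the constraint sets and every $s_j$ and $\ell_j$. They therefore commute with $\mathcal T$. By uniqueness they preserve $\mu_k$, and hence $\widehat{\mathbb E}_{\mu_k}$.

The first map sends $h$ to $Oh$ and fixes $(\ell(\cdot),\bar c)$. Conditionally on this pair, $h$ is therefore uniform on the sphere. The second map shows that the convex function $z\mapsto\widehat{\mathbb E}_{\mu_k}\ell(z)$ is even, so it is minimized at zero. This proves $(\mathrm D_k)$, and Theorem 1 gives the classification.

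**One expert.** For $k=1$, $\mathcal T=P$ is a Feller kernel on a compact space, so $\mu_1$ exists. The score and balancing gradients vanish, and $\theta_1$ evolves independently of the other parameters. By uniqueness, $\mu_1$ is a product of a law for $\theta_1$ and a rotation-invariant law for the rest.

Under $\mu_1\otimes\mathcal D$, the pair $(\theta_1,h)$ is thus independent of $(\ell(0),\ell_1)$. The weight $Z^{-1}=e^{-\theta_1^\top h}$ does not change the means of these losses. Since $\bar c=\ell_1+\lambda E$, we get $\Lambda(\mu_1)=\Gamma_1-\lambda E$. Theorem 1 with $K=1$ and $K=2$ gives (10). □

## C DRIFT FROM MINIBATCH NOISE

This appendix proves Theorem 3. We only need arrival laws in two cases: $\rho_s=0$ with any $k$, and $k=1$ with any $\rho_s$. In both, $p=\pi$, and the router contributes nothing to (12). In the second case $\theta_1$ is frozen, and we omit it from the state until the end of C.2.

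### C.1 Separating the bias update from the encoder update

Assume $\gamma>0$. A batch goes entirely to expert $j$ with probability $\pi_j^B$, independently of its contents. On this event put

$$e_i=w_j^\top h_i-Y_i,\qquad g=B^{-1}\sum_ie_ih_i.$$

The bias update depends only on $\pi$ and $e=(e_i)$. When the projection is inactive,

$$w_j'=w_j-\eta g,\qquad A'=\exp(-\gamma\,w_j\wedge g)A=\exp\Big(\frac\gamma\eta\,w_j\wedge w_j'\Big)A.\tag{C.1}$$

Uniformly in the state, $(h_i,e_i)$ has a density bounded below on $\mathbb S^{d-1}\times[-(Y_0-\rho),Y_0-\rho]$. Consider the point at which every $e_i=(Y_0-\rho)/2$ and the $h_i$ form a regular $B$-gon on a great circle. There $g=0$. Since $B\ge3$, the tangent spaces $h_1^\perp$ and $h_2^\perp$ span $\mathbb R^d$. Hence $(e,h_1,\dots,h_B)\mapsto(e,g)$ is a submersion at this point.

The law of $(e,g)$ therefore dominates a fixed multiple of Lebesgue measure on a product of balls, the second centered at zero. Consequently,

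$$P\ge c\,Q_j\otimes R_j.\tag{C.2}$$

Here $Q_j$ is a kernel on $\pi$ alone, with positive mass at every interior point. The kernel $R_j$ acts on $(w_j,A)$. It draws $w_j'$ from Lebesgue measure on $\{|w_j'-w_j|<r,\ |w_j'|<\rho\}$, for a fixed $r>0$, and updates $A$ by (C.1). The other experts do not move.

### C.2 Loops generate all rotations

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and fix $0<\epsilon<\min\{r,\rho\}$. Start from $w_j=0$. For each pair $l<m$ in turn, follow the loop

$$0\to\epsilon\mathbf e_l\to t_{lm}\mathbf e_m\to0.$$

By (C.1), this path multiplies $A$ on the left by

$$\prod_{l<m}\exp\Big(\frac{\gamma\epsilon}\eta\,t_{lm}\,\mathbf e_l\wedge\mathbf e_m\Big).$$

At $t=0$ the product is the identity, and its derivatives in $t$ span $\mathfrak{so}(d)$. The map from a path to its endpoint and accumulated rotation is therefore a submersion at this path.

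Let $n$ be the length of the path. Apply the implicit function theorem with the starting point as a parameter. We obtain a ball $\mathcal B$ about zero and a neighborhood $\mathcal N$ of the identity such that

$$R_j^n((w,A),\cdot)\ge c\,\mathrm{Leb}|_{\mathcal B}\otimes\mathrm{Haar}|_{\mathcal NA}\qquad(w\in\mathcal B).$$

Since $SO(d)$ is compact and connected, some convolution power of $\mathrm{Haar}|_{\mathcal N}$ dominates a multiple of Haar measure. Also, $R_j$ reaches $\mathcal B$ from every $w$ in a fixed number of steps, with mass bounded below. Thus a fixed power of $R_j$ dominates $c\,\mathrm{Leb}|_{\mathcal B}\otimes\mathrm{Haar}$ from every state.

Use (C.2) for $j=1,\dots,k$ in turn. For some $N$ this gives

$$P^N(X,\cdot)\ge c\,(\mathrm{Leb}|_{\mathcal B})^{\otimes k}\otimes\mathrm{Haar}\otimes Q(\pi,\cdot),\tag{C.3}$$

where $Q(\pi,\cdot)$ has positive mass. The right side is invariant under the rotations $(A,w_j)\mapsto(OA,Ow_j)$, and these commute with $\widehat P$.

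By Lemma 3, every ergodic law of $\widehat P$ dominates a nonzero rotation-invariant measure. Its rotations are also ergodic and dominate the same measure, so they coincide with it. Hence every arrival law is rotation invariant, and $h$ is independent of $(Y,\bar c)$. For $\rho_s=0$ we have $Z=1$. Together with $\mathbb EY=0$, this proves $(\mathrm D_k)$.

For $k=1$ and $\rho_s>0$, (C.3) is a Doeblin condition. The stationary law of $(A,w_1)$ is therefore unique and does not depend on the frozen $\theta_1$. As in B.2, $(\theta_1,h)$ is independent of $(Y,\ell_1)$. The weight $Z^{-1}$ preserves this independence and the law of $(Y,\ell_1)$. Thus $(\mathrm D_1)$ holds.

### C.3 Evaluating the deficit

From now on, constants do not depend on the step sizes. Put $v_j=A^\top w_j$, so that $\mathbb E_\xi\ell_j=R(v_j)$. The risk $R$ is strongly convex, projection does not increase the distance to $v_*$, and the encoder step moves $v_j$ by $O(\gamma)$. Hence

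$$\mathbb E_n\Delta|v_j-v_*|^2\le-c\eta\,\pi_j|v_j-v_*|^2+C(\eta^2+\gamma).$$

Since $|\kappa'/\kappa-1|\le C\beta$, replacing $P$ by $\mathcal T$ adds an error $O(\beta)$. Integrate against $\mu\in\mathcal M_k$ and use $\beta,\gamma\le\eta^2$:

$$\int\pi_j|v_j-v_*|^2\,d\mu\le C\eta.\tag{C.4}$$

This estimate also holds for $\gamma=0$. For $\gamma>0$ it gives

$$\Lambda(\mu)=\Gamma_*-\lambda E\int|\pi|^2d\mu+O(\eta).\tag{C.5}$$

For $k=1$, (C.5) and Theorem 1 give the entry for $\rho_s>0$, $\gamma>0$.

Now let $\rho_s=0$ and $K=\min\{E,\lceil\lambda E/\Gamma_*\rceil\}$. If $k<K$, then $|\pi|^2\ge1/k$ and $\lambda E/k>\Gamma_*$. Thus (6) holds for small $\eta$. It remains to verify (7) when $K<E$.

Let $\mu\in\mathcal M_K$, and define

$$\mathcal I=K|\pi|^2-1\ge0,\qquad \Phi(v)=R(v)-\langle\nabla R(v),v\rangle-R(v_*).$$

We have $m_j=1+O(\eta)$ and $\mathbb E_\xi\bar c\ge R(v_*)+\lambda E|\pi|^2$. Sum (A.3) over the $K$ experts and apply Lemma 1(a). This gives

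$$\lambda E\int\mathcal I\,d\mu\le\sum_{j=1}^K\int\Phi(v_j)\,d\mu+O(\eta).\tag{C.6}$$

Convexity gives $\Phi\le\Gamma_*$. Since $\Phi(v_*)=0$, we also have $\Phi(v)\le C|v-v_*|$.

Put $t=\eta^{1/3}$, and let $N_t\le K-1$ count the coordinates with $\pi_j<t$. By (C.4) and Cauchy–Schwarz, the region $\{\pi_j\ge t\}$ contributes at most $C\sqrt{\eta/t}=Ct$ to $\int\Phi(v_j)\,d\mu$. The right side of (C.6) is therefore at most $\Gamma_*\int N_t\,d\mu+O(t)$.

On the other hand, $|\pi|^2\ge(1-Kt)^2/(K-N_t)$. Hence $\mathcal I\ge N_t/(K-N_t)-O(t)$, which implies $N_t\le(K-1)\mathcal I+O(t)$. Substituting,

$$\big(\lambda E-(K-1)\Gamma_*\big)\int\mathcal I\,d\mu\le Ct.$$

The coefficient on the left is positive. Thus $\int|\pi|^2d\mu=1/K+O(\eta^{1/3})$, and (C.5) becomes

$$\Lambda(\mu)=\Gamma_*-\lambda E/K+O(\eta^{1/3}),$$

uniformly over $\mathcal M_K$. Since $K>\lambda E/\Gamma_*$, (7) holds for small $\eta$. Theorem 1 gives exactly $K$ survivors.

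### C.4 The frozen encoder

Let $\gamma=0$. In the barrier (8), replace $|w_j|^2$ by $|w_j-Av_*|^2$. The point $Av_*$ is fixed and feasible. The estimates of A.1 therefore hold with $\langle\nabla\ell(f_j),f_j-v_*^\top x\rangle$ in place of the inner product in (A.3). For $\pi_j=0$, convexity gives

$$D_j\le\beta m_j\,\mathbb E_\xi\Big[e^{s_j}Z^{-1}\big(\ell(v_*^\top x)-\bar c+\varepsilon\big)\Big].$$

If $\rho_s=0$, the expectation is at most $-\lambda E|\pi|^2+\varepsilon\le-\lambda+\varepsilon$ on every face.

If $\rho_s>0$ and only expert $1$ is active, it is at most $C|v_1-v_*|-c\lambda$ for small $\varepsilon$. By (C.4), the first term has mean $O(\sqrt\eta)$ under every arrival law.

For small $\eta$, the conclusion of Lemma 1(b) thus holds with $K=E$ in the first case and $K=2$ in the second. Appendix A.4 uses (6) only through that conclusion. It therefore gives both entries for the frozen encoder, and Theorem 3 follows. □
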